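# Transitivity and Specificity in Taxonomic Preference Queries: Only One Monotone Semantics Is Tractable, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences stated at different levels of a taxonomy often conflict. One would like the more specific statement to prevail and the outcome to be transitive, but Ciaccia, Martinenghi and Torlone found that no sequence of their rewriting operators guarantees both. We study the question for arbitrary methods over finite taxonomies.

Call a semantics *admissible* if its strict preferences form a partial order, a stated preference prevails whenever every chain of statements against it uses a less specific one, and no preference is lost when the chains for and against it change in its favor (monotonicity). We show that there are infinitely many admissible semantics and that one of them, $\mathsf W$, is contained in all the others. Dominance under $\mathsf W$ is decidable in polynomial time if every statement is a single clause or the number of attributes is bounded.

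Our main result is that dominance under *every other* admissible semantics is coNP-hard, already on one flat attribute. Thus transitivity, specificity, monotonicity and tractability determine a unique semantics if and only if P ≠ NP. Under a stronger form of monotonicity, hardness holds for single-clause statements, and only $\mathsf W$ has polynomial-size circuits unless NP ⊆ P/poly.

## 1 Introduction

A preference query returns the tuples to which no other tuple is strictly preferred [2]. Users tend to describe their tastes through general rules followed by exceptions, so their statements conflict. A standard answer in non-monotonic reasoning is *specificity*: the exception overrides the rule [15]. Query evaluation also needs *transitivity*, without which the result may be empty. The two requirements interfere, even in small cases.

**Example 1.** A customer prefers tea to coffee, with two exceptions: she prefers espresso to sencha, and cappuccino to Assam. Specificity tells us to discard the generic preference for sencha over espresso. Yet sencha is still preferred to cappuccino, cappuccino to Assam, and Assam to espresso. Transitivity therefore brings the discarded preference back. ∎

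Ciaccia, Martinenghi and Torlone [1] formalized this tension for relations with taxonomic domains. They introduced an operator $\mathsf T$ for transitive closure and an operator $\mathsf S$ that deletes overridden preferences. They concluded that no sequence of the two always delivers both properties, and settled on $\mathsf{TST}$ and $\mathsf{STST}$, which leave some conflicts unresolved. Their motivating question was how far the two properties can be obtained by rewriting, and it is not tied to those operators.

**Problem.** *Among all ways of turning a preference formula into a strict preference relation, determine which ones achieve both transitivity and specificity, and which of those can be evaluated efficiently.*

We address this problem for *monotone* methods. These decide between two tuples from the sets of statements that derive each direction, and never withdraw a preference when the case for it improves. Specificity is compared between the statements of the input formula, using the definition in [1].

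The two properties turn out to be compatible on every formula. The semantics $\mathsf W$ prefers $a$ to $b$ if there is a chain of preferences from $a$ to $b$ each of whose statements is more specific than some statement of every chain from $b$ to $a$. Infinitely many other semantics also meet the requirements, by letting several chains share the work of defeating the opposition. We prove that this extra power always has a price: a semantics that meets the requirements and departs from $\mathsf W$ on a single pair of tuples, for a single formula, is coNP-hard.

Our contributions are:

- a formulation of the requirements that does not refer to any operator (Section 3);
- an infinite family of semantics meeting them, which includes the least and the greatest such semantics (Sections 4.1 and 4.2);
- the main theorem, that $\mathsf W$ is the only tractable one unless P = NP (Section 4.3);
- an algorithm for $\mathsf W$, polynomial for single-clause statements or boundedly many attributes, and a conditional lower bound on the size of rewritings for its strongly monotone competitors (Section 5).

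Section 6 discusses related work, including the ideas of Schulze and Halpern on which $\mathsf W$ builds, and Section 7 concludes. All proofs are in the appendix. They use the definitions of [1] but none of its theorems.

## 2 Preliminaries

### 2.1 Data Model

A *taxonomy* is a finite poset of values, given explicitly. It is *flat* if distinct values are incomparable. A *t-schema* assigns a taxonomy to each of finitely many attributes. A *t-tuple* assigns to each attribute a value of its taxonomy, and a *t-relation* is a set of t-tuples.

### 2.2 Preference Model

A *predicate* has the form $x[A]\le v$ or $x[A]\not\le v$. A *clause* $C(x,y)=C^b(x)\wedge C^w(y)$ is a satisfiable conjunction of predicates on a better t-tuple $x$ and a worse t-tuple $y$. A *statement* is a nonempty disjunction of clauses, and a *formula* $F$ is a finite set of statements over one t-schema.

We identify a statement $P$ with the set of pairs satisfying it, and write $P^{-1}$ for the set of reversed pairs. On one flat attribute, every nonempty binary relation is a statement, and every nonempty product $X\times Y$ is a single clause.

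**Definition 1 (Specificity order).** $P$ *overrides* $Q$, written $P\rhd Q$, if $P^{-1}\subsetneq Q$. We write $>$ for the transitive closure of $\rhd$ on $F$, and read $P>Q$ as "$P$ is more specific than $Q$".

The relation $\rhd$ is that of [1]. Its closure also ranks an exception to an exception above the original rule. Since $P\rhd Q$ implies $|P|<|Q|$, the relation $>$ is a strict partial order.

**Definition 2 (Chains and disputes).** A *link* is a triple $(s,P,t)$ with $P\in F$ and $(s,t)\in P$. A *chain* is a nonempty sequence of links, each starting where the previous one ends. A set $A\subseteq F$ *derives* $(a,b)$ if some chain from $a$ to $b$ uses only statements of $A$.

A *dispute* is a triple $(F,a,b)$. Its *supporting sets* are the subsets of $F$ that derive $(a,b)$. Its *opposing sets* are those that derive $(b,a)$.

As in [1, 2], chains range over all t-tuples, whether stored or not. We write $a\succeq_{\mathsf T}b$ if $F$ derives $(a,b)$, and $\succ_{\mathsf T}$ for the strict part of this relation.

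**Definition 3 (Semantics).** A *semantics* $\Phi$ assigns to every formula $F$, over every t-schema, a relation $\succ_\Phi$ on its t-tuples. It *accepts* $(F,a,b)$ if $a\succ_\Phi b$ holds for $F$. We write $\Phi\sqsubseteq\Psi$ if $\Psi$ accepts every dispute that $\Phi$ accepts, and $\Phi\sqsubset\Psi$ if in addition $\Phi\ne\Psi$.

The best t-tuples of a t-relation $r$ are
$$\beta_\Phi(r)=\{b\in r\mid \nexists a\in r,\ a\succ_\Phi b\}.$$
The *dominance problem* asks, given a t-schema and a dispute, whether $\Phi$ accepts the dispute. We call $\Phi$ *tractable* if this problem is in P for t-schemas with one flat attribute. This is a deliberately weak demand.

## 3 Requirements on Semantics

### 3.1 Transitivity and Specificity

A statement $P$ *beats* a set $B$ of statements if $P>Q$ for some $Q\in B$. A set $A$ *beats* $B$ if every statement of $A$ does.

**Definition 4 (Transitive and specific semantics).** A semantics $\Phi$ is *transitive* if $\succ_\Phi$ is always a strict partial order. It is *specific* if it accepts $(F,a,b)$ whenever some statement of $F$ contains $(a,b)$ and beats every opposing set.

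So a stated preference must prevail when each inference against it relies on a less specific statement.

**Example 2.** The calendar example of [1, Section 4.3] consists of
$$P_1=\textsf{autumn}\succeq\textsf{sep},\qquad P_2=\textsf{sep10}\succeq\textsf{oct10},$$
with $P_2\rhd P_1$. Every chain leaving $\textsf{oct10}$ starts with $P_1$, so a specific semantics must give $\textsf{sep10}\succ\textsf{oct10}$. Both $\mathsf{TST}$ and $\mathsf{STST}$ leave the two days indifferent, because $\textsf{oct10}\succeq\textsf{sep30}\succeq\textsf{sep10}$ survives. ∎

### 3.2 Monotonicity

The two requirements above allow a semantics to treat unrelated statements arbitrarily, for instance by favoring the one that covers fewer pairs. The third requirement ties a decision to the reasons for and against it.

**Definition 5 (Monotone semantics).** A dispute $\Delta'=(F',a',b')$ is *at least as favorable* as $\Delta=(F,a,b)$ if there are partial functions $f:F\to F'$ and $g:F'\to F$ such that:

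- **(M1)** if $A$ is a supporting set of $\Delta$, then $f(A)$ is a supporting set of $\Delta'$;
- **(M2)** if $B'$ is an opposing set of $\Delta'$, then $g(B')$ is an opposing set of $\Delta$;
- **(M3)** whenever $f$ maps $P$ to $P'$ and $g$ maps $Q'$ to $Q$, we have that $P>Q$ implies $P'>Q'$, and $Q'>P'$ implies $Q>P$.

A semantics is *monotone* if, whenever it accepts a dispute, it accepts every dispute that is at least as favorable. It is *strongly monotone* if this remains true when $f$ and $g$ may map a statement to several statements.

In words, every old argument in favor is still available, every new argument against was already there, and no comparison between the two sides has become worse. The strict part of the plain transitive closure is monotone, for example.

**Definition 6 (Admissible semantics).** A semantics is *admissible* if it is transitive, specific and monotone.

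## 4 Admissible Semantics

### 4.1 The blocking number

We measure a dispute by the amount of opposition needed to stop all of its supporting sets.

**Definition 7 (Blocking number).** A family of opposing sets *blocks* a dispute if no supporting set beats all members of the family. The *blocking number* of the dispute is the least size of a blocking family, or $\infty$ if there is none.

For $k\ge1$, the semantics $\mathsf W_k$ accepts the disputes with blocking number greater than $k$. The *weakest-link semantics* $\mathsf W$ accepts those with blocking number $\infty$.

The blocking number is $0$ exactly when there is no supporting set. The semantics $\mathsf W$ asks for one supporting set that beats all opposing sets, whereas $\mathsf W_1$ lets a different supporting set answer each of them.

**Example 3.** In Example 1, every chain leaving a tea starts with the generic statement. Hence espresso $\succ_{\mathsf W}$ sencha and cappuccino $\succ_{\mathsf W}$ Assam. The four drinks lie on a cycle, and every other pair among them needs the generic statement, which beats nothing. The best of the four are therefore espresso and cappuccino. A third tea would be strictly preferred to all of them, since no chain ends in it. ∎

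**Example 4.** Let $k\ge2$. On the flat values $a,b,u,w_1,\dots,w_k$, take for $1\le j\le k$
$$P_j=\{a\}\times\{b,w_j\},\qquad R_j=\big(\{b,u\}\cup\{w_l\mid l\ne j\}\big)\times\{a\}.$$
The only comparisons are $P_j>R_l$ for $j\ne l$. A set derives $(a,b)$ iff it contains some $P_j$, and derives $(b,a)$ iff it contains some $R_l$.

The family $\{R_1\},\dots,\{R_k\}$ is blocking. Given fewer than $k$ opposing sets, pick one $R_l$ in each. If $j$ is an index that was not picked, then $\{P_j\}$ beats them all. So the blocking number is exactly $k$. ∎

### 4.2 The space of admissible semantics

The three requirements can be met together, and in infinitely many ways.

**Theorem 1.** *$\mathsf W$ and all $\mathsf W_k$ are admissible and strongly monotone, and*
$$\mathsf W\sqsubset\cdots\sqsubset\mathsf W_3\sqsubset\mathsf W_2\sqsubset\mathsf W_1 .$$

This should be compared with the argument in [1] that Example 2 defeats any method. That argument applies when the *weak* relation $\succeq$ must be transitive and must keep the two preferences involving $\textsf{sep30}$. The Best operator only needs transitive *strict* preferences, and this is also all that the definition of a transitive sequence in [1] demands.

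If a weak relation is wanted, let $x\succeq y$ hold when $x\succeq_{\mathsf T}y$ and not $y\succ_{\mathsf W}x$. Its strict part is $\succ_{\mathsf W}$, because ${\succ_{\mathsf T}}\subseteq{\succ_{\mathsf W}}\subseteq{\succeq_{\mathsf T}}$. The weak relation itself need not be transitive.

The two ends of the chain in Theorem 1 bound every admissible semantics.

**Theorem 2.** *If $\Phi$ is admissible, then $\mathsf W\sqsubseteq\Phi\sqsubseteq\mathsf W_1$.*

In particular, $\beta_{\mathsf W}(r)$ consists of exactly those t-tuples that are best under at least one admissible semantics.

### 4.3 Tractability and uniqueness

We now come to the main result. It assumes nothing about how $\Phi$ is defined, not even that it is computable.

**Theorem 3.** *Let $\Phi\ne\mathsf W$ be admissible. Then the dominance problem for $\Phi$ is coNP-hard, already for t-schemas with one flat attribute.*

Computing $\beta_\Phi(r)$ is therefore hard even when $r$ has two t-tuples.

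The proof takes a dispute accepted by $\Phi$ whose blocking number $k$ is as small as possible, and uses one copy of it for each variable of a propositional formula $\varphi$. If $\varphi$ is unsatisfiable, transitivity and monotonicity force $\Phi$ to accept the resulting dispute. If $\varphi$ is satisfiable, the dispute has blocking number below $k$, so $\Phi$ rejects it by the choice of $k$.

Together with the algorithm of Section 5, this characterizes $\mathsf W$.

**Theorem 4.** *$\mathsf W$ is admissible and tractable. It is the only admissible and tractable semantics if and only if* P ≠ NP.

None of the three requirements can be dropped.

- Without specificity, $\succ_{\mathsf T}$ is another tractable solution.
- Without transitivity, one may restrict the supporting set in the definition of $\mathsf W$ to a single statement.
- Without monotonicity, one may define $\mathsf W$ from the larger order "contains fewer pairs than". The proof of transitivity works for any strict partial order.

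## 5 Computing the Best Results

### 5.1 An algorithm for $\mathsf W$

The definition of $\mathsf W$ ranges over exponentially many sets, but it can be checked one statement at a time.

> **Algorithm 1: Dominance test for $\mathsf W$.**
>
> *Input:* a formula $F$, its order $>$, and t-tuples $a,b$.
> *Output:* whether $a\succ_{\mathsf W}b$.
>
> 1. $\mathit{Safe}:=\emptyset$
> 2. **for each** $P\in F$: **if** $\{Q\in F\mid P\not>Q\}$ does not derive $(b,a)$ **then** add $P$ to $\mathit{Safe}$
> 3. **return** whether $\mathit{Safe}$ derives $(a,b)$

**Theorem 5.** *Let $F$ have $s$ statements and $m$ clauses.*

1. *Algorithm 1 is correct. Given $>$, and after polynomial-time preprocessing, it takes time $O(sm^2)$ plus the time to evaluate the predicates of $F$ on $a$ and $b$.*
2. *The order $>$ is computable in polynomial time if every statement is a single clause, or if the number of attributes is bounded.*
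3. *For every $F$, the relation $\succ_{\mathsf W}$ is computed from the truth values of the predicates by a Boolean circuit of size polynomial in that of $F$.*

The circuit serves as the rewritten formula. It does not depend on the stored data. Since $\succ_{\mathsf W}$ is a strict partial order, block-nested-loops evaluation [14] computes $\beta_{\mathsf W}(r)$ with $O(|r|^2)$ dominance tests, and the result is nonempty whenever $r$ is.

### 5.2 The size of other rewritings

Two ways around Theorem 3 suggest themselves. One is to allow only single-clause statements. The other is to spend a long time rewriting the formula once, so that later tests are fast. Neither helps a strongly monotone semantics.

**Theorem 6.** *Let $\Phi\ne\mathsf W$ be admissible and strongly monotone.*

1. *Dominance under $\Phi$ is coNP-hard for single-clause statements on one flat attribute, even if no statement both overrides and is overridden.*
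2. *Unless* NP ⊆ P/poly, *the relations $\succ_\Phi$ do not have Boolean circuits of size polynomial in the formula and its t-schema. This holds already for single-clause statements on an unbounded number of flat attributes.*

## 6 Related Works and Discussion

The language, the overriding relation and the problem come from [1]. Chomicki [3] gives conditions under which the transitive closure of a prioritized composition of strict partial orders is again one, such as compatibility with a dominant interval order. Mindolin and Chomicki [4] remove preferences from a strict partial order while preserving transitivity. Our input may contain arbitrary cycles.

The construction of $\mathsf W$ combines two known ideas. Comparing opposite paths by their weakest links is Schulze's voting method [5], which is transitive for totally ordered strengths. The relation "beats" is, up to reversing the order, Lewis's lifting of an order to sets. Halpern [6] studied this lifting for partial orders and showed that it has the *qualitative* property of Friedman and Halpern [7]. Our transitivity proof adapts their argument. Supporting sets are the witnesses of why-provenance [13].

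Comparisons in the style of $\mathsf W_1$ appear in possibilistic repairs of partially ordered DL-Lite ontologies [8]. Letting different rules answer different opponents is known as *team defeat* in defeasible logic [9]. Inference is tractable in both settings, where conflicts involve few facts or rules. Here they involve whole chains. Hardness is known for particular default logics with partially ordered priorities [10], whereas Theorem 3 covers all semantics but one in an axiomatically defined class.

Definition 5 is in the spirit of the independence and monotonicity axioms of social choice, such as those of Holliday and Pacuit [11]. Singling out a rule by its complexity has a precedent in the dichotomy for manipulating scoring rules [12]. We know of no earlier result of this kind for resolving conflicts among preferences.

Two modelling choices delimit our results. First, we rank only the statements of the input, while $\mathsf S$ applied after $\mathsf T$ also ranks derived statements. One can keep those comparisons by applying $\mathsf W$ to the output of $\mathsf{TST}$ or $\mathsf{STST}$, which can only shrink their sets of best t-tuples. Second, monotonicity is a real restriction. By Theorem 2, an admissible semantics accepts every unopposed chain, even one that passes through an overridden preference. Methods that suppress such chains fall outside our theorems.

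## 7 Conclusions

Transitive strict preferences and specificity can be obtained together for every preference formula over finite taxonomies. Among monotone semantics there are infinitely many ways to obtain them and, unless P = NP, exactly one tractable way. It remains to evaluate $\mathsf W$ experimentally, and to classify the tractable semantics under weaker forms of monotonicity.

## A Proofs

The specificity order is determined by the statements, so it cannot be chosen freely. The following lemma lets us build formulas with prescribed chains and a prescribed order.

A *network* is a finite directed multigraph whose arcs $(s,P,t)$ have labels $P$ in a finite set $L$. The set $L$ carries an acyclic relation $\rhd$, and we require:

$$\text{if }(s,P,t)\text{ is an arc and }P\rhd Q,\text{ then }(t,Q,s)\text{ is an arc.}\tag{$*$}$$

The links of any formula form a network.

**Lemma 1.** *From a network one can compute in polynomial time a formula on one flat attribute with the following properties. It has one statement per label, and its specificity order is the transitive closure of $\rhd$. Its values include the vertices, and its chains between vertices are exactly the nonempty walks of the network.*

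*Proof.* Put $(s,t)$ in statement $P$ for every arc $(s,P,t)$. For each label $P$, add two fresh values $u_P,v_P$. Put $(u_P,v_P)$ in $Q$ if there is a $\rhd$-path of even length, possibly zero, from $P$ to $Q$. Put $(v_P,u_P)$ in $Q$ if there is one of odd length. The new pairs touch no vertex, which gives the claim on chains.

Each statement $P$ contains $(u_P,v_P)$, so it is nonempty. If two labels gave the same statement, each would be reachable from the other. By acyclicity, distinct labels therefore give distinct statements.

Let $P\rhd Q$ in the network. Then $P^{-1}\subseteq Q$, by $(*)$ and by construction. The inclusion is strict, since $(u_Q,v_Q)\in P^{-1}$ would require a path from $Q$ to $P$. Conversely, $P^{-1}\subsetneq Q$ gives $(v_P,u_P)\in Q$, and hence a nonempty path from $P$ to $Q$. ∎

From now on we identify a network with this formula.

**Theorem 1.** *$\mathsf W$ and all $\mathsf W_k$ are admissible and strongly monotone, and $\mathsf W\sqsubset\cdots\sqsubset\mathsf W_2\sqsubset\mathsf W_1$.*

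*Proof.* Write $\mathsf W_\infty=\mathsf W$, fix $1\le k\le\infty$, and let $\succ$ be the relation given by $\mathsf W_k$. A dispute is accepted iff, for every family of at most $k$ opposing sets, some supporting set beats all its members. Taking the empty family shows that an accepted dispute has a supporting set.

*Irreflexivity.* In $(F,a,a)$, the supporting and the opposing sets coincide. If $a\succ a$, there is an infinite sequence of nonempty sets $A_0,A_1,\dots$ in which $A_{i+1}$ beats $A_i$. This gives arbitrarily long descending sequences in the finite order $>$, which is impossible.

*Transitivity.* Let $a\succ b$ and $b\succ c$, and let $\mathcal B$ be a family of at most $k$ sets deriving $(c,a)$. We construct sets $E_0,E_1,\dots$, each deriving both $(a,b)$ and $(b,c)$. Let $E_0=F$.

Given $E_i$, each set $E_i\cup B$ with $B\in\mathcal B$ derives both $(b,a)$ and $(c,b)$. Since $a\succ b$, some set deriving $(a,b)$ beats all these sets. Since $b\succ c$, so does some set deriving $(b,c)$. Let $E_{i+1}$ be the union of the two.

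Fix $B\in\mathcal B$, and suppose that $P\in E_{i+1}$ does not beat $B$. As $P$ beats $E_i\cup B$, we have $P>Q$ for some $Q\in E_i$. By transitivity of $>$, this $Q$ does not beat $B$ either. By induction, a statement of $E_i$ that does not beat $B$ starts a descending sequence of $i+1$ statements. So for $i=|F|$ there is no such statement. The set $E_{|F|}$ thus derives $(a,c)$ and beats every member of $\mathcal B$. Hence $a\succ c$.

*Specificity.* If $P$ is as in Definition 4, then $\{P\}$ is a supporting set that beats every opposing set.

*Strong monotonicity.* Let $\Delta$ be accepted, and let possibly multi-valued $f,g$ satisfy (M1)–(M3) for $\Delta$ and $\Delta'$. Take a family $\mathcal B'$ of at most $k$ opposing sets of $\Delta'$. By (M2), some supporting set $A$ of $\Delta$ beats $g(B')$ for all $B'\in\mathcal B'$. By (M1), $f(A)$ is a supporting set of $\Delta'$.

Let $P'$ be an image of $P\in A$, and let $B'\in\mathcal B'$. Then $P>Q$ for an image $Q$ of some $Q'\in B'$, and (M3) gives $P'>Q'$. So $f(A)$ beats every member of $\mathcal B'$.

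The containments hold by definition. They are strict by Example 4. ∎

**Theorem 2.** *If $\Phi$ is admissible, then $\mathsf W\sqsubseteq\Phi\sqsubseteq\mathsf W_1$.*

*Proof.* **Lower bound.** Suppose that $\mathsf W$ accepts $(F,a,b)$. Take a chain from $a$ to $b$ whose statements $P_1,\dots,P_\ell$ beat every opposing set. We build a network with label set $F$ and the overriding relation of $F$. Its *initial arcs* form the following paths:

- a main path with arcs $(s_{i-1},P_i,s_i)$ on distinct vertices $s_0,\dots,s_\ell$, which copies the chosen chain;
- for each opposing set $B$, a return path from $s_\ell$ to $s_0$ with fresh, distinct inner vertices, which copies a chain from $b$ to $a$ within $B$.

Close this set of arcs under $(*)$. Every arc then *stems from* an initial arc: it either is that arc, or joins the same two vertices and has a less specific label.

We claim that $s_{i-1}\succ_\Phi s_i$ for each $i$. Consider a chain from $s_i$ to $s_{i-1}$, and the first arc by which it enters $S=\{s_0,\dots,s_{i-1}\}$. There are two cases.

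- The arc stems from the $i$-th arc of the main path. It runs in the opposite direction, so its label is less specific than $P_i$.
- The arc stems from the last arc of a return path. The inner vertices of that path can be entered only through $s_\ell$ or $s_0$, and $s_0$ has not yet been visited. So the chain has crossed every step of the return path. The initial labels of this path form an opposing set of $(F,a,b)$, so one of them is less specific than $P_i$. The same is true of every arc stemming from that initial arc.

In both cases $P_i$ beats the set of labels of the chain. Specificity proves the claim, and transitivity gives $s_0\succ_\Phi s_\ell$.

It remains to check that $(F,a,b)$ is at least as favorable as this dispute, with $f$ and $g$ the identity on labels. Send each vertex to the t-tuple it copies. This sends initial arcs to links of $F$, and hence all arcs, because the links of $F$ satisfy $(*)$. This proves (M1). The return paths give (M2). The two specificity orders coincide by Lemma 1, which gives (M3). So $\Phi$ accepts $(F,a,b)$.

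**Upper bound.** Suppose that $\Phi$ accepts a dispute $\Delta$ with blocking number at most $1$.

If the blocking number is $0$, then $\Delta$ has no supporting set. Take a formula $F'$ and a t-tuple $c$ that occurs in none of its pairs. With $f$ and $g$ empty, $(F',c,c)$ is at least as favorable as $\Delta$. So $c\succ_\Phi c$, a contradiction.

Otherwise a single opposing set $B$, of size $\ell\ge1$, blocks $\Delta$. Let $F'$ consist of the statements $R_i=\{(c_i,c_{i+1})\}$ on distinct values $c_0,\dots,c_\ell$, with indices modulo $\ell+1$. Its specificity order is empty. Fix $i$. Let $f$ map every statement that does not beat $B$ to $R_i$, and let $g$ map the statements $R_j$, $j\ne i$, bijectively onto $B$.

Every supporting set of $\Delta$ meets the domain of $f$, so (M1) holds for $(F',c_i,c_{i+1})$. Every chain from $c_{i+1}$ to $c_i$ uses all $R_j$ with $j\ne i$, so (M2) holds. Both premises in (M3) are always false. Thus $c_i\succ_\Phi c_{i+1}$ for all $i$, which is a cycle in a strict partial order. ∎

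**Theorem 3.** *Let $\Phi\ne\mathsf W$ be admissible. Then the dominance problem for $\Phi$ is coNP-hard, already for t-schemas with one flat attribute.*

*Proof.* **Step 1: a minimal dispute.** By Theorem 2, $\Phi$ accepts some dispute with finite blocking number. Fix an accepted dispute $\Delta_0=(F_0,a_0,b_0)$ whose blocking number $k$ is least. It depends only on $\Phi$, so its size is a constant. We have $a_0\ne b_0$ by irreflexivity, and $k\ge2$ by Theorem 2.

Let $B_1,\dots,B_k$ block $\Delta_0$, and put
$$U_j=\{P\in F_0\mid P\text{ does not beat }B_j\}.$$
Every supporting set of $\Delta_0$ meets $U_1\cup\dots\cup U_k$. Each $U_j$ is also *downward closed*: if $P\in U_j$ and $P>Q$, then $Q\in U_j$.

**Step 2: copies in series.** For $n\ge1$, take $n$ copies of the network of links of $F_0$, with disjoint label sets. Write $P^i$ and $B^i$ for the $i$-th copies of a label $P$ and a set $B$. Labels of different copies are unrelated.

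For $i<n$, identify $b_0$ in copy $i$ with $a_0$ in copy $i+1$. Call the resulting network $H$, and let $h_{i-1}$ and $h_i$ be the vertices $a_0$ and $b_0$ of copy $i$.

A chain between $h_{i-1}$ and $h_i$ without repeated vertices stays inside copy $i$. Hence $(H,h_{i-1},h_i)$ is at least as favorable as $\Delta_0$, through $f(P)=P^i$ and $g(P^i)=P$. Monotonicity and transitivity give:

- **(H1)** $\Phi$ accepts $(H,h_0,h_n)$.

A chain from $h_0$ to $h_n$ must cross every copy, and chains through the single copies can be concatenated. Therefore:

- **(H2)** a set deriving $(h_0,h_n)$ meets $U_1^i\cup\dots\cup U_k^i$ for every $i$;
- **(H3)** for all $j_1,\dots,j_n$, the set $B_{j_1}^1\cup\dots\cup B_{j_n}^n$ derives $(h_n,h_0)$.

**Step 3: the reduction.** We reduce from unsatisfiability of 3-CNF formulas. Let $\varphi$ have variables $z_1,\dots,z_n$. We may assume that it has at least one conjunct, and that each conjunct contains three distinct variables.

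Extend $H$ to a network $N$ as follows. Put $b=h_n$ and add a new vertex $a$.

- For each conjunct, add a path from $a$ to $h_0$ with fresh inner vertices and one step per literal. The step for $z_i$ has arcs in both directions with every label in $U_1^i$. The step for $\neg z_i$ has arcs in both directions with every label in $U_2^i\cup\dots\cup U_k^i$.
- Add a second copy $H'$ of $H$, *with the same labels*. Its vertices are fresh, except that $h_0'=a$.
- Add one arc $(b,Z,h_n')$, where $Z$ is a new label unrelated to all others.

Condition $(*)$ holds because the sets $U_j$ are downward closed. By Lemma 1, the formula $N$ is computable from $\varphi$ in polynomial time. We show that $\Phi$ accepts $(N,a,b)$ iff $\varphi$ is unsatisfiable.

**Step 4: $\varphi$ is unsatisfiable.** By (H1), it suffices to show that $(N,a,b)$ is at least as favorable as $(H,h_0,h_n)$. Let $f$ and $g$ be the identity on the labels of $H$, with $g(Z)$ undefined. Then (M3) is immediate.

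For (M1), let $A$ derive $(h_0,h_n)$ in $H$. Set $z_i$ to false if $A$ meets $U_1^i$, and to true otherwise. In the second case $A$ meets $U_2^i\cup\dots\cup U_k^i$, by (H2). So the step of every false literal carries a label in $A$. Some conjunct has only false literals, and along its path $A$ derives $(a,h_0)$. Hence $A$ derives $(a,b)$ in $N$.

For (M2), an opposing set contains the labels of a chain from $b$ to $a$ without repeated vertices. If this chain starts with $Z$, it then runs inside $H'$ from $h_n'$ to $h_0'$. If not, it stays inside $H$ until it reaches $h_0$. In either case, its labels other than $Z$ derive $(h_n,h_0)$ in $H$.

**Step 5: $\varphi$ is satisfiable.** Fix a satisfying assignment. For $j=2,\dots,k$, put
$$D_j=\{Z\}\ \cup\bigcup_{z_i\text{ true}}B_1^i\ \cup\bigcup_{z_i\text{ false}}B_j^i .$$
By (H3) applied to $H'$, each $D_j$ is an opposing set of $(N,a,b)$.

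The only arcs entering $H$ from outside are on the paths of the conjuncts. So every chain from $a$ to $b$ crosses all steps of one of these paths, including the step of a true literal. Let $P^i$ be the label it uses on that step.

- If the literal is $z_i$, then $P\in U_1$. The part of $D_2$ in copy $i$ is $B_1^i$, so $P^i$ does not beat $D_2$.
- If the literal is $\neg z_i$, then $P\in U_j$ for some $j\ge2$. The part of $D_j$ in copy $i$ is $B_j^i$, so $P^i$ does not beat $D_j$.

Thus $D_2,\dots,D_k$ block $(N,a,b)$, and its blocking number is at most $k-1$. By the minimality of $k$, $\Phi$ does not accept it. ∎

**Theorem 4.** *$\mathsf W$ is admissible and tractable. It is the only admissible and tractable semantics if and only if* P ≠ NP.

*Proof.* The first claim follows from Theorem 1 and from Theorem 5, proved below. If P ≠ NP, uniqueness follows from Theorem 3.

For the converse, observe that $\mathsf W_1$ rejects $(F,a,b)$ in exactly two cases. Either $F$ does not derive $(a,b)$, or there is an opposing set $B$ such that the statements beating $B$ do not derive $(a,b)$. On one flat attribute, this condition is in NP. So if P = NP, then $\mathsf W_1$ is a second admissible and tractable semantics. ∎

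**Theorem 5.** *(1) Algorithm 1 is correct and, given $>$ and after polynomial-time preprocessing, takes time $O(sm^2)$ plus predicate evaluation. (2) The order $>$ is computable in polynomial time for single-clause statements or boundedly many attributes. (3) The relation $\succ_{\mathsf W}$ has polynomial-size circuits.*

*Proof.* (1) A statement $P$ fails to beat $B$ iff $B\subseteq\{Q\mid P\not>Q\}$. Supersets of opposing sets are opposing. Hence $\mathit{Safe}$ consists exactly of the statements that beat every opposing set. So $\mathsf W$ accepts the dispute iff $\mathit{Safe}$ contains a supporting set, which is the test in line 3.

Each side of a clause defines a product of sets of values, one per attribute. These sets are found by scanning the taxonomies. Form a graph on the clauses, with an edge $C\to D$ when $C^w(t)\wedge D^b(t)$ is satisfiable. This holds iff the corresponding sets intersect on every attribute, so the graph is computable in polynomial time.

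A set $A$ derives $(a,b)$ iff this graph has a path $C_1,\dots,C_\ell$, with $\ell\ge1$, through clauses of statements in $A$ such that $C_1^b(a)$ and $C_\ell^w(b)$ hold. Indeed, the intermediate t-tuples can be chosen independently of one another. The algorithm thus performs $s+1$ graph searches, each in time $O(m^2)$.

(2) A single clause and its reverse are nonempty products of sets of values, so inclusion is checked componentwise. With boundedly many attributes, all pairs of t-tuples can be listed in polynomial time.

(3) For fixed $F$, both the order $>$ and the graph are fixed. Unrolling each search into $m$ rounds gives the circuit. ∎

**Theorem 6.** *Let $\Phi\ne\mathsf W$ be admissible and strongly monotone. (1) Dominance is coNP-hard for single-clause statements on one flat attribute, even if no statement both overrides and is overridden. (2) Unless* NP ⊆ P/poly, *$\succ_\Phi$ has no polynomial-size circuits for single-clause statements on unboundedly many flat attributes.*

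*Proof.* Take $k$, $B_j$, $U_j$, $H$ and $\varphi$ as in the proof of Theorem 3.

(1) For a conjunct $\gamma$ and $1\le i\le n$, let
$$J(\gamma,i)=\begin{cases}\{1\}&\text{if the literal }z_i\text{ is in }\gamma,\\ \{2,\dots,k\}&\text{if the literal }\neg z_i\text{ is in }\gamma,\\ \{1,\dots,k\}&\text{otherwise.}\end{cases}$$

Use distinct flat values $a$, $b$, $u$, $w_{i,j}$ (for $1\le i\le n$ and $1\le j\le k$) and $v_{\gamma,i}$ (for $0<i<n$). Put $v_{\gamma,0}=a$ and $v_{\gamma,n}=b$, and let $L_i$ be the set of all $v_{\gamma,i}$. The formula $F$ consists of the clauses
$$R_{i,j}=\big(L_i\cup\{u\}\cup\{w_{i,l}\mid l\ne j\}\big)\times L_{i-1}\qquad(1\le j\le k),$$
$$P_{\gamma,i,j}=\{v_{\gamma,i-1}\}\times\{v_{\gamma,i},w_{i,j}\}\qquad(j\in J(\gamma,i)).$$

No $R$-statement overrides anything, because $u$ is never a second component. No $P$-statement overrides a $P$-statement, because each has a single first component and two second components. Finally, $P_{\gamma,i,j}\rhd R_{i',l}$ iff $i'=i$ and $l\ne j$. This describes the whole order.

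Assign level $i$ to the values in $L_i$ and to the values $w_{i,j}$. The value $u$ cannot be reached. All links from other values change the level by one, and only the statements $R_{i,j}$ lead from level $i$ to level $i-1$. So a set derives $(b,a)$ iff it contains some $R_{i,j}$ for every $i$.

*Suppose that $\varphi$ is unsatisfiable.* We transfer (H1) to $(F,a,b)$ by strong monotonicity. Let $f$ map $P^i$ to all statements $P_{\gamma,i,j}$ with $P\in U_j$. Let $g$ map $R_{i,j}$ to all members of $B_j^i$.

For (M1), let $A$ derive $(h_0,h_n)$. By (H2), choose for each $i$ an index $j_i$ such that $A$ meets $U_{j_i}^i$. Set $z_i$ to false iff $j_i=1$. Some conjunct $\gamma$ is false, and then $j_i\in J(\gamma,i)$ for all $i$. So $f(A)$ contains every $P_{\gamma,i,j_i}$ and derives $(a,b)$.

Condition (M2) follows from (H3).

For (M3), let $P\in U_j$ and $Q\in B_l$ with $P^i>Q^{i'}$. Then $i=i'$ and $l\ne j$, so $P_{\gamma,i,j}>R_{i',l}$. The second implication in (M3) is vacuous. Hence $\Phi$ accepts $(F,a,b)$.

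*Suppose that $\varphi$ is satisfiable.* Fix a satisfying assignment, and for $j=2,\dots,k$ take the opposing set
$$D_j=\{R_{i,1}\mid z_i\text{ true}\}\cup\{R_{i,j}\mid z_i\text{ false}\}.$$
A supporting set that beats all of these contains no $R$-statement. So, for a single conjunct $\gamma$, it contains some $P_{\gamma,i,j_i}$ for every $i$.

Consider a true literal of $\gamma$. If it is $z_i$, then $j_i=1$, and $P_{\gamma,i,1}$ does not beat $D_2$. If it is $\neg z_i$, then $j_i\ge2$, and $P_{\gamma,i,j_i}$ does not beat $D_{j_i}$. Thus the blocking number is at most $k-1$, and $\Phi$ rejects $(F,a,b)$.

(2) For $n\ge3$, apply the construction of part (1) to the set of all $8\binom n3$ possible conjuncts. For each conjunct $\gamma$, add a flat attribute $X_\gamma$ with values $0$ and $1$. Add to each $P_{\gamma,1,j}$ the predicate requiring $x[X_\gamma]=1$. Call the result $F_n$. It has size polynomial in $n$, single-clause statements, and the specificity order described above.

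Given $\varphi$, let $a_\varphi$ be the t-tuple with value $a$ and with $X_\gamma=1$ exactly for the conjuncts of $\varphi$. Let $b'$ be any t-tuple with value $b$. The opposing sets of $(F_n,a_\varphi,b')$ are as in part (1). A set of $P$-statements is supporting iff, for some conjunct $\gamma$ *of $\varphi$*, it contains some $P_{\gamma,i,j}$ for every $i$.

These facts and the order are all that the two arguments in part (1) use. Hence $a_\varphi\succ_\Phi b'$ iff $\varphi$ is unsatisfiable. Polynomial-size circuits for the formulas $F_n$ would therefore decide unsatisfiability of 3-CNF formulas, which gives NP ⊆ P/poly. ∎
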